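\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{example}{Example}
\newproof{proof}{Proof}
\newcommand{\N}{{\cal N}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}
\begin{frontmatter}

\title{Separating One Analog Neuron from All Non-Regular Context-Free Languages for Almost All Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A 1ANN is a binary-state recurrent neural network with one extra saturated-linear neuron. \v{S}\'{\i}ma stated that no 1ANN with real weights accepts a non-regular deterministic context-free language online, and conjectured the same for all context-free languages. We show that the conjecture holds for almost all real weights, but not for all. If the self-loop weight $w$ of the analog neuron satisfies $|w|\neq 1$, then for almost all biases the network accepts no non-regular recursively enumerable language, even offline. More generally, a language accepted by 1ANNs on a set of weights of positive measure is regular. For contractive networks this holds with any number of analog neurons, and the exceptional threshold shifts have Hausdorff dimension zero. Some exceptions are unavoidable. An irrational rotation already accepts $\{0^n1^n\mid n\geq 1\}$, and for every $0<w<1$ some online 1ANN accepts a non-regular linear one-counter language. The conjecture remains open for rational weights.
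\end{abstract}

\end{frontmatter}

\section{Analog Neuron Hierarchy and Typical Weights}

Recurrent neural networks with binary states are equivalent to finite automata and accept the regular languages (REG)~\cite{Minsky}. With saturated-linear neurons and rational weights they simulate Turing machines~\cite{SS}. To study the range in between, \v{S}\'{\i}ma introduced $\alpha$ANNs, the binary-state networks with $\alpha$ additional analog neurons~\cite{Sima19,Sima20}. One analog neuron suffices for some languages that are not context-free~\cite{Sima19,SimSav}. Two suffice for every deterministic context-free language (DCFL), and three for Turing completeness~\cite{Sima20}.

The closest predecessor of this paper is~\cite{Sima22}. Its main result, Theorem~3, states that no 1ANN with real weights accepts a non-regular DCFL online. The proof combines a reduction of $L_\#=\{0^n1^n\mid n\geq1\}$ to every non-regular DCFL, due to Jan\v{c}ar and \v{S}\'{\i}ma~\cite{JS}, with the assertion~\cite[Theorem~1]{Sima20} that no 1ANN with real weights accepts $L_\#$. The paper ends with the conjecture that the result extends to all context-free languages (CFLs).

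Any statement of this kind must exclude some real weights. Example~\ref{ex:rot} below is an elementary online 1ANN with irrational weights that accepts $L_\#$, so the two theorems just quoted do not hold in their stated generality. We use neither of them.

We prove that it suffices to exclude a set of measure zero, and that a much stronger conclusion then holds. Let $w$ be the self-loop weight of the analog neuron. Our main result, Theorem~\ref{main}, implies the following.
\begin{quote}
\emph{Fix arbitrary real connection weights of a 1ANN, with $|w|\neq1$. For almost every choice of biases, the network accepts no non-regular recursively enumerable language, either online or offline.}
\end{quote}
Thus DCFLs are replaced by the whole Chomsky hierarchy, and the bound on the time per input symbol is dropped. If 1ANNs$^+$ denotes the class of languages accepted by 1ANNs of some fixed architecture on a set of weights of positive measure, then
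\[
\mbox{1ANNs}^+=\mbox{REG}\,.
\]

For $|w|<1$ we prove more. The shifts of the thresholds at which a given non-regular language is accepted form a set of Hausdorff dimension zero, and this remains true for contractive networks with any number of analog neurons. On the other hand, the conjecture fails for suitable real weights at every $0<w<1$, and for $w=2$ the exceptional set can have positive dimension. Since the rational weights form a null set, our results do not decide the conjecture for them.

Casey~\cite{Casey} and Maass and Orponen~\cite{MO} showed that networks which tolerate noise in their states accept only regular languages. In our setting the weights are chosen once, and the computation is exact. Non-regular languages can then be typical, as in Rabin's cut-point automata~\cite{Rabin} (Example~\ref{ex:cut}), but no single one occurs with positive probability.

In dynamical systems, piecewise affine contractions \emph{without input} are known to be asymptotically periodic for almost all parameters~\cite{NPR,GP}. On the interval, Gaiv\~{a}o~\cite{Gaivao} showed that the exceptional set has dimension zero. We borrow from this literature the idea of counting itineraries subexponentially. With input, however, the reachable states may accumulate at a threshold for every parameter in an interval, so we cannot keep them away from it. We instead treat each input word separately and average over the words. For $|w|>1$ we use a different argument, based on a growth estimate in the style of Lasota and Yorke~\cite{LY} and on the Lebesgue density theorem.

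Section~\ref{model} defines the model and gives two examples. Section~\ref{tech} contains three technical lemmas, from which Section~\ref{sep} derives the separation. Section~\ref{exc} constructs the exceptional weights, and Section~\ref{concl} lists open problems.

\section{Neural Language Acceptors and Their Traces}
\label{model}

We use the model of~\cite{Sima22}, in vector notation. An $\alpha$ANN $\N$ has a finite set $B$ of binary neurons and $\alpha$ analog neurons. Its \emph{state} is a pair $(q,y)\in Q\times\I^\alpha$, where $Q=\{0,1\}^B$ and $\I=[0,1]$. The set $B$ contains a set $X$ of input neurons and two further neurons nxt and out. From a prescribed initial state the network evolves by
\begin{align}
y^{(t+1)}&=\sigma\big(Wy^{(t)}+a(q^{(t)})\big),\\
q_j^{(t+1)}&=H\big(h_j\cdot y^{(t)}+b_j(q^{(t)})\big)\qquad\mbox{for }j\in B\setminus X.
\end{align}
Here $\sigma(\xi)=\min(1,\max(0,\xi))$ acts coordinatewise, and $H(\xi)$ is $1$ for $\xi\geq0$ and $0$ otherwise. The arguments of $\sigma$ and $H$ are called \emph{excitations}.

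The maps $a$ and $b_j$ are affine with real coefficients. Their constant terms are the \emph{biases}. Their other coefficients and the entries of $W$ and $h_j$ are the \emph{connection weights}. By \emph{weights} we mean both kinds. An \emph{architecture} specifies the alphabet, the neurons, the initial state, and which connections are absent.

A \emph{sensor} is a neuron $j\in B\setminus X$ with $h_j\neq0$. Let $S$ be the set of sensors, and put $\kappa=2^{|S|}$. The network is \emph{contractive} if $\|W\|<1$ in the operator norm of some $\ell_p$ norm, $1\leq p\leq\infty$. For $\alpha=1$ we write $w$ for $W$, so contractive means $|w|<1$.

An \emph{input} is an infinite word $\bu$ over a finite alphabet $\Sigma$. If nxt fires at time $t$, then the next letter of $\bu$ is shown on $X$ in one-hot code at time $t+1$. Otherwise $X$ is silent at time $t+1$. Let $\tau_k$ be the time at which the $k$th letter is shown, with $\tau_0=0$. The \emph{verdict} on the prefix of length $k$ is the state of out at time $\tau_{k+1}$.

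The network \emph{accepts} $L\subseteq\Sigma^*$ if, for every input, all $\tau_k$ are finite and exactly the prefixes in $L$ receive verdict~1. This is \emph{offline} acceptance. It is \emph{online} if the differences $\tau_{k+1}-\tau_k$ are bounded by a constant. The state at each time is a Borel function of the weights, so the weights at which a given language is accepted form a Borel set.

A \emph{run} is a computation started in an arbitrary state. Its \emph{trace of length $t$} is $(q^{(0)},\ldots,q^{(t)})$. Given the input, this trace determines which letters have been shown, and it determines all of $q^{(t+1)}$ except the sensors.

We write $\bx\backslash L=\{\bv\mid\bx\bv\in L\}$ and $L/\bv=\{\bx\mid\bx\bv\in L\}$. A non-regular language has infinitely many quotients of each kind. The following property is immediate from the protocol.
\begin{itemize}
\item[(P)] Suppose that $\N$ accepts $L$ and is in state $z$ at a time when exactly the prefix $\bx$ has been shown. Then the run from $z$ gives verdict 1 on $\bv$ if and only if $\bx\bv\in L$. In particular, $z$ determines $\bx\backslash L$.
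\end{itemize}

Our examples are online 1ANNs that work in \emph{rounds} of four steps, timed by a cycle of four binary neurons. The neuron nxt fires at time $4n$. At time $4n+1$, binary neurons hold the new letter, a finite control state, and the results of comparing $y^{(4n)}$ with finitely many constants. Two layers of gates compute any required Boolean functions of these data at time $4n+3$, and the clock keeps them silent in the other phases. The second layer feeds the analog neuron, whose bias is zero. A round therefore updates the control state and executes
\begin{equation}
\label{round}
y\leftarrow w^4y+b\,,
\end{equation}
where the control chooses $b$ from a finite set of reals. This is valid as long as $wy$, $w^2y$, $w^3y$ and the result lie in $\I$. The verdict, at time $4n+5$, can be any threshold function of the new control state and the new value of $y$.

\begin{example}
\label{ex:rot}
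Let $w=1$, fix an irrational $\omega\in(0,1)$, and start with $y=0$. On letter 0, add $\omega$ if $y<1-\omega$, and add $\omega-1$ otherwise. On letter 1, add $-\omega$ if $y\geq\omega$, and add $1-\omega$ otherwise. After $0^m1^n$ the value $y$ is the fractional part of $(m-n)\omega$, which vanishes exactly when $m=n$. Let a control bit $r$ record whether the word read so far belongs to $0^+1^+$. With the verdict $H(r-1-y)$, this 1ANN accepts $L_\#$ online.
\end{example}

\begin{example}
\label{ex:cut}
Let $w^4=1/2$, start with $y=0$, and execute $y\leftarrow(y+x)/2$ on each letter $x\in\{0,1\}$. Use the verdict $H(y-c)$, as for the reversed cut languages of~\cite{Sima19}. The reachable values are dense in $\I$, so distinct thresholds $c\in(0,1)$ give distinct languages. All but countably many of them are non-regular. Hence one cannot expect a typical threshold to give a regular language.
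\end{example}

\section{Technical Bounds on the Number of Traces}
\label{tech}

We place a given network $\N$ in one of two families indexed by $\theta\in\mathbb{R}$.

If $\N$ is contractive, its \emph{threshold family} $\N_\theta$ is obtained by adding $\theta$ to the bias of every sensor. We fix a norm and $\lambda\in(0,1)$ with $\|W\|\leq\lambda$, and put
\[
F_q(y,\theta)=\sigma(Wy+a(q)),\qquad e_j(q,y,\theta)=h_j\cdot y+b_j(q)+\theta\,.
\]
If $\alpha=1$ and $|w|>1$, its \emph{drift family} $\N_\theta$ is obtained by adding $\theta$ to the bias of the analog neuron. We put
\[
F_q(y,\theta)=wy+a(q)+\theta,\qquad e_j(q,y,\theta)=h_jy+b_j(q)\,.
\]

In either family, a \emph{path at $\theta$} is a sequence $(q_t,y_t)_{t\geq0}$ with $y_0\in\I^\alpha$ and $y_{t+1}=F_{q_t}(y_t,\theta)$, where the $q_t\in Q$ are arbitrary. The path has a \emph{tie} at time $t$ if $e_j(q_t,y_t,\theta)=0$ for some sensor $j$. In a threshold family every run is a path. In a drift family a run follows a path as long as its analog state stays in $(0,1)$.

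Lemma~\ref{local} shows that nearby runs can separate only at ties. Lemmas~\ref{contr} and~\ref{expand} turn this into bounds for long runs in the two families.

\begin{lemma}
\label{local}
Suppose that every path at $\theta_0$ has at most $k$ ties at the times $0,\ldots,m-1$. Then there is $\rho>0$ with the following property. Fix an input, $q\in Q$, and a set $Y\subseteq\I^\alpha$ of diameter at most $\rho$. The runs of the networks $\N_\theta$, $|\theta-\theta_0|\leq\rho$, that start in $\{q\}\times Y$ and follow a path for $m$ steps have altogether at most $\kappa^k$ traces of length $m$.
\end{lemma}

\begin{proof}
Fix $\bar y\in\I^\alpha$. For each sequence $(q_0,\ldots,q_t)$ with $t<m$ and each sensor $j$, the value $e_j(q_t,y_t,\theta)$ along the path is a continuous function of $(y_0,\theta)$. There are finitely many such functions. Choose $r=r(\bar y)>0$ so that those which are nonzero at $(\bar y,\theta_0)$ keep their sign for $\|y_0-\bar y\|\leq2r$ and $|\theta-\theta_0|\leq r$.

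For the fixed input and $q$, arrange in a tree the traces of the path-following runs from this neighborhood. A node $(q_0,\ldots,q_t)$ has at most $\kappa$ children. It has at most one unless the corresponding path from $\bar y$ at $\theta_0$ has a tie at time $t$. Each branch thus has at most $k$ branching nodes, so there are at most $\kappa^k$ nodes at depth $m$.

Finally, cover $\I^\alpha$ by finitely many open balls with centers $\bar y$ and radii $r(\bar y)$, and let $\rho$ be the smallest of these radii.~\qed
\end{proof}

\begin{lemma}
\label{contr}
For a threshold family there is a countable set $E$ such that the following holds. For every $\theta_0\notin E$ and $\gamma>1$ there are an open interval $U\ni\theta_0$ and a constant $C$ such that, for every input and every $t$, the runs of all $\N_\theta$, $\theta\in U$, from all states have altogether at most $C\gamma^t$ traces of length $t$.
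\end{lemma}

\begin{proof}
We first choose $E$ so that each path at $\theta_0\notin E$ has finitely many ties. Every step of a path can be written as
\[
y_{t+1}=D_t\big(Wy_t+a(q_t)\big)+d_t\,,
\]
where $D_t$ is a diagonal matrix with entries in $\{0,1\}$ and $d_t\in\{0,1\}^\alpha$. Composing these affine maps gives $y_t=A_ty_0+r_t$ with $\|A_t\|\leq\lambda^t$. A tie at time $t$ says that $(y_0,\theta_0)$ solves the linear equation
\begin{equation}
\label{tie}
h_j\cdot(A_ty+r_t)+b_j(q_t)+\theta=0
\end{equation}
in the unknowns $(y,\theta)\in\mathbb{R}^{\alpha+1}$. Only countably many equations~(\ref{tie}) arise from all paths together. Let $E$ consist of the numbers $\theta_0$ for which some finite system of these equations is solvable and forces $\theta=\theta_0$. Then $E$ is countable.

Suppose that a path at $\theta_0$ has infinitely many ties. Their equations define a nonempty affine subspace $Z$, and finitely many of them already define $Z$. If $(v,\vartheta)$ is the difference of two points of $Z$, then
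\[
|\vartheta|\leq\max_{j\in S}|h_j\cdot A_tv|=O(\lambda^t)
\]
for infinitely many $t$. Hence $\vartheta=0$, so $\theta$ is constant on $Z$ and $\theta_0\in E$.

Next fix $\theta_0\notin E$, and choose $\eta>0$ with $\kappa^\eta\leq\gamma$. We claim that for some $m\geq1$ every path at $\theta_0$ has at most $\eta m$ ties before time $m$. The paths form a compact metrizable space, homeomorphic to $Q^{\mathbb{N}}\times\I^\alpha$. The time shift acts continuously on it, and the paths with a tie at time 0 form a closed set $\Gamma$. If the claim fails, take a violating path for each $m$, and let $\nu_m$ be the average of the point masses at its shifts by $0,\ldots,m-1$. Then $\nu_m(\Gamma)>\eta$. A weak limit point $\nu$ of these measures is shift-invariant, and $\nu(\Gamma)\geq\eta$ because $\Gamma$ is closed. By the Poincar\'e recurrence theorem, some path visits $\Gamma$ infinitely often. This contradicts $\theta_0\notin E$ and proves the claim.

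Take $\rho$ from Lemma~\ref{local} for this $m$ and $k=\lfloor\eta m\rfloor$, and let $U=(\theta_0-\rho,\theta_0+\rho)$. Fix an input, and let $n_t$ be the number of traces to be bounded. Every run with trace $\pi=(q_0,\ldots,q_t)$ satisfies
\begin{equation}
\label{image}
y^{(t)}\in Y_\pi:=F_{q_{t-1}}\circ\cdots\circ F_{q_0}(\I^\alpha),\qquad
\operatorname{diam}Y_\pi\leq\lambda^t\operatorname{diam}\I^\alpha,
\end{equation}
since the maps $F_q$ are $\lambda$-Lipschitz and do not depend on $\theta$. Choose $t_0$ with $\lambda^{t_0}\operatorname{diam}\I^\alpha\leq\rho$. For $t\geq t_0$, apply Lemma~\ref{local} to $q_t$, $Y_\pi$ and the unread part of the input. This gives $n_{t+m}\leq\gamma^mn_t$. Together with $n_t\leq|Q|^{t+1}$ for $t<t_0+m$, it yields $n_t\leq C\gamma^t$ with $C$ independent of the input.~\qed
\end{proof}

\begin{lemma}
\label{expand}
For a drift family there is a countable set $E$ such that the following holds. Let $\theta_0\notin E$, fix an input, and consider the computations from the initial state. Suppose that $T\geq1$ and that $y^{(T)}\in(0,1)$ in $\N_{\theta_0}$.
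\begin{itemize}
\item[(a)] Take a run of $\N_{\theta_0}$ from $(q^{(T)},y^{(T)})$ on any input. Its trace of any given length is unchanged by sufficiently small perturbations of $\theta_0$ and of the starting value $y^{(T)}$.
\item[(b)] There are a bounded open interval $U\ni\theta_0$, a constant $C$, and nonzero numbers $p_t$ with $|p_t|\to\infty$ such that, for every $t\geq T$, the set
\[
U_t=\big\{\theta\in U\;\big|\;y^{(T)},\ldots,y^{(t)}\in(0,1)\mbox{ in }\N_\theta\big\}
\]
is a disjoint union of at most $C|p_t|$ intervals, called $t$-cells. On each $t$-cell the trace of length $t$ is constant, and $y^{(t)}$ is an affine function of $\theta$ with slope $p_t$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $D=\{0,1\}\cup\{-b_j(q)/h_j\mid j\in S,\ q\in Q\}$. Let $\cal G$ be the countable set of affine functions of $\theta$ obtained from a constant in $D\cup\{y^{(0)}\}$ by $k\geq1$ operations of the form $g\mapsto wg+a(q)+\theta$. Such a function has slope $s_k=(w^k-1)/(w-1)\neq0$. Therefore
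\[
E=\{\theta\mid g(\theta)\in D\mbox{ for some }g\in{\cal G}\}
\]
is countable.

In a computation of $\N_{\theta_0}$ from the initial state on any input, each excitation of the analog neuron equals $g(\theta_0)$ for some $g\in\cal G$, and so lies outside $D$. At each positive time there are thus two cases. Either the analog state lies in $(0,1)\setminus D$, and a small change of it affects no sensor. Or it results from an excitation outside $[0,1]$, and a small change of that excitation does not affect it at all. The run in (a) continues such a computation and starts in the first case, so induction on time proves (a).

The same induction applies from time 0 if the initial state is left unperturbed. It gives an open interval around $\theta_0$ on which the trace of length $T$ is constant and $y^{(T)}$ is one function from $\cal G$, with values in $(0,1)$. Let its slope be $s_k$, and put $p_t=s_{k+t-T}$. The ratio $|p_t|/|w|^t$ stays between two positive constants.

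A path at $\theta_0$ has at most one tie. Indeed, at a tie its value is in $D$, so all its later values have the form $g(\theta_0)$ with $g\in\cal G$. Choose $m$ with $|w|^m\geq2\kappa$, and take $\rho$ from Lemma~\ref{local} for one tie. Let $U$ be the intersection of the interval above with $(\theta_0-\rho,\theta_0+\rho)$.

Define the $t$-cells by partitioning $U_t$ according to the trace of length $t$. For a fixed trace, the values $y^{(T)},\ldots,y^{(t)}$ are affine in $\theta$ with slopes $p_T,\ldots,p_t$. The cell is defined by linear inequalities on these values, so it is an interval, possibly a single point.

Let $n_t$ be the number of $t$-cells. A $t$-cell $J$ splits into at most $1+|p_t||J|/\rho$ intervals on each of which $y^{(t)}$ varies by at most $\rho$. By Lemma~\ref{local}, each of these meets at most $\kappa$ of the $(t+m)$-cells. Hence
\[
n_{t+m}\leq\kappa\big(n_t+|p_t||U|/\rho\big),
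\qquad\mbox{so}\qquad
\frac{n_{t+m}}{|w|^{t+m}}\leq\frac12\cdot\frac{n_t}{|w|^t}+O(1)\,.
\]
Thus $n_t=O(|w|^t)=O(|p_t|)$, which proves (b).~\qed
\end{proof}

\section{Separation of 1ANNs by Arbitrary Non-Regular Languages}
\label{sep}

For either family, let $\Theta(L)$ be the Borel set of those $\theta$ for which $\N_\theta$ accepts $L$ offline. We bound this set in the two cases and then combine the bounds.

\begin{theorem}
\label{thcontr}
In the threshold family of any contractive $\alpha$ANN, the set $\Theta(L)$ has Hausdorff dimension zero for every non-regular language $L$.
\end{theorem}

\begin{proof}
Suppose that the dimension exceeds some $d>0$. By Frostman's lemma~\cite[Theorem~8.8]{Mattila}, there is a probability measure $\mu$ supported in $\Theta(L)$ such that $\mu(J)\leq C_0|J|^d$ for all intervals $J$. It has no atoms, so its support contains a point $\theta_0$ outside the countable set of Lemma~\ref{contr}. Choose $\gamma>1$ with $\gamma\lambda^d<1$, and take $U$ and $C$ from that lemma. After restricting $\mu$ to $U$, normalizing it and changing $C_0$, we may assume that $\mu(\Theta(L)\cap U)=1$.

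For a trace $\pi=(q_0,\ldots,q_t)$ and a sensor $j$, let $J_{\pi,j}$ be the smallest closed interval containing $\{-h_j\cdot y-b_j(q_t)\mid y\in Y_\pi\}$. By~(\ref{image}), $|J_{\pi,j}|\leq C_1\lambda^t$ for a constant $C_1$. If $\theta\notin J_{\pi,j}$, then all runs of $\N_\theta$ with trace $\pi$ give the same state to $j$ at time $t+1$.

Extend each word $\bv\in\Sigma^*$ arbitrarily to an input $\bu_\bv$. For an integer $K$, let $R_\bv$ be the union of the intervals $J_{\pi,j}$ over all sensors $j$ and all traces $\pi$ of length at least $K$ that Lemma~\ref{contr} counts for $\bu_\bv$. We can fix $K$, independently of $\bv$, so that
\begin{equation}
\label{half}
\mu(R_\bv)\leq|S|\,C\,C_0\,C_1^d\sum_{t\geq K}(\gamma\lambda^d)^t\leq\frac12\,.
\end{equation}
Let $\theta\in U\setminus R_\bv$. By induction on time, two runs of $\N_\theta$ on $\bu_\bv$ with the same trace of length $K$ have the same traces of all lengths. In particular, they give the same verdict on $\bv$.

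For $\theta\in\Theta(L)$ and $\bx\in\Sigma^*$, consider the state of $\N_\theta$ at time $\tau_{|\bx|}$ on an input beginning with $\bx$. The \emph{$\theta$-signature} of $\bx$ is the map that assigns to each input the trace of length $K$ of the run from this state. Only the first $K$ letters of the input matter, so there are at most
\[
M=|Q|^{(K+1)|\Sigma|^K}
\]
signatures. If $\theta\in(\Theta(L)\cap U)\setminus R_\bv$, then by (P) and the preceding paragraph, the $\theta$-signature of $\bx$ determines whether $\bx\in L/\bv$. Consequently, for each $\theta\in\Theta(L)\cap U$,
\begin{equation}
\label{few}
\big|\{L/\bv\mid\bv\in\Sigma^*,\ \theta\notin R_\bv\}\big|\leq2^M.
\end{equation}

Since $L$ is non-regular, there are $n>2^{M+1}$ words $\bv_1,\ldots,\bv_n$ with distinct quotients $L/\bv_i$. By~(\ref{half}), the $\mu$-average number of indices $i$ with $\theta\notin R_{\bv_i}$ is at least $n/2>2^M$. This contradicts~(\ref{few}).~\qed
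\end{proof}

\begin{theorem}
\label{thexp}
In the drift family of any 1ANN with $|w|>1$, the set $\Theta(L)$ has Lebesgue measure zero for every non-regular language $L$.
\end{theorem}

\begin{proof}
The left quotients of $L$ form an infinite, finitely branching graph in which every vertex is reachable from $L$. By K\"onig's lemma there is an input $\bu$ whose prefixes have pairwise distinct left quotients, as in~\cite[Claim~6]{JS}. We consider the computations on $\bu$ from the initial state, and write $y^{(t)}(\theta)$ for the analog state of $\N_\theta$.

Let $\theta\in\Theta(L)$. By (P), all occurrences of any one state lie in a single time interval $[\tau_k,\tau_{k+1})$. Only finitely many states have analog component 0 or 1. Hence $y^{(t)}(\theta)\in(0,1)$ for all large $t$.

Suppose that $\Theta(L)$ has positive measure, and let $E$ be the countable set of Lemma~\ref{expand}. For some $T\geq1$, the set
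\[
A=\{\theta\in\Theta(L)\setminus E\mid y^{(t)}(\theta)\in(0,1)\mbox{ for all }t\geq T\}
\]
has positive measure. Apply Lemma~\ref{expand}(b) at a density point $\theta_0\in A$. Then $|A\cap U|>0$, and $A\cap U\subseteq U_t$ for all $t\geq T$.

Choose $\varepsilon>0$ with $2C\varepsilon\leq|A\cap U|/2$. Call $\theta\in A\cap U$ \emph{good at time $t$} if the interval
\[
I_t(\theta)=\big[\theta-\varepsilon/|p_t|,\ \theta+\varepsilon/|p_t|\big]
\]
lies in one $t$-cell. In each of the at most $C|p_t|$ cells, the points of $A$ that are not good have measure at most $2\varepsilon/|p_t|$. So at each time the good points have measure at least $|A\cap U|/2$. As $U$ is bounded, the points that are good infinitely often also have at least this measure. Choose one of them, $\theta_*$, that is a density point of $\Theta(L)$.

By compactness, there is an infinite set $\cal T$ of times at which $\theta_*$ is good, the binary state of $\N_{\theta_*}$ is the same $q$, and the values $y^{(t)}(\theta_*)$ differ pairwise by at most $\varepsilon/2$. Take $t_1,t_2\in\cal T$ at which different prefixes $\bx_1,\bx_2$ have been shown, and put $\bar y_i=y^{(t_i)}(\theta_*)$. By the choice of $\bu$, some word $\bv$ belongs to exactly one of $\bx_1\backslash L$ and $\bx_2\backslash L$. By (P), the runs of $\N_{\theta_*}$ from $(q,\bar y_1)$ and $(q,\bar y_2)$ give opposite verdicts on $\bv$. Both verdicts are given in finite time. Lemma~\ref{expand}(a) therefore provides $\delta\in(0,\varepsilon/2]$ such that the $i$th verdict is unchanged for the run of $\N_\theta$ from $(q,y)$ whenever
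\begin{equation}
\label{near}
|\theta-\theta_*|\leq\delta\qquad\mbox{and}\qquad|y-\bar y_i|\leq\delta\,.
\end{equation}

Now let $t\in\cal T$ be large. The function $y^{(t)}$ maps $I_t(\theta_*)$ affinely onto the interval with center $y^{(t)}(\theta_*)$ and radius $\varepsilon$. This image contains both intervals $[\bar y_i-\delta,\bar y_i+\delta]$. The preimage of each occupies the fraction $\delta/\varepsilon$ of $I_t(\theta_*)$, and this fraction does not depend on $t$. The intervals $I_t(\theta_*)$ shrink to the density point $\theta_*$. For large $t$, both preimages thus meet $\Theta(L)$, say in $\theta_1$ and $\theta_2$, and $(\theta_i,y^{(t)}(\theta_i))$ satisfies~(\ref{near}).

The parameters $\theta_1$ and $\theta_2$ lie in the same $t$-cell as $\theta_*$. At time $t$, the networks $\N_{\theta_1}$ and $\N_{\theta_2}$ are therefore both in the binary state $q$ and have been shown the same prefix $\bx$. They give opposite verdicts on $\bx\bv$, although both accept $L$. This is a contradiction.~\qed
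\end{proof}

We now obtain the main result.

\begin{theorem}
\label{main}
Let $\cal C$ be any countable class of languages, such as the context-free or the recursively enumerable languages.
\begin{itemize}
\item[(i)] Fix the architecture and the real connection weights of a 1ANN with $|w|\neq1$, or of a contractive $\alpha$ANN. For almost every vector of biases, the network accepts no non-regular language from $\cal C$, even offline.
\item[(ii)] For every 1ANN architecture, the same holds for almost every vector of weights. Moreover, $\mathrm{1ANNs}^+=\mathrm{REG}$ for both online and offline acceptance.
\end{itemize}
\end{theorem}

\begin{proof}
(i) A network without sensors behaves as a finite automaton, so assume $S\neq\emptyset$. Fix a non-regular language $L$. The bias vectors at which $L$ is accepted form a Borel set. By Theorem~\ref{thcontr} or Theorem~\ref{thexp}, this set meets every line in one fixed direction in a null set. It is null by Fubini's theorem, and so is the union of these sets over $L\in{\cal C}\setminus\mbox{REG}$.

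(ii) If the analog self-loop is absent, then $w=0$. Otherwise the weight vectors with $|w|=1$ form a null set. The first assertion thus follows from (i) and Fubini's theorem. Taking ${\cal C}=\{L\}$ gives 1ANNs$^+\subseteq\mbox{REG}$.

Conversely, every regular language is accepted online by a binary network with integer weights~\cite{Minsky}. Adding $1/2$ to each bias preserves its behavior and makes every excitation nonzero. The behavior is then constant on an open set of weights, and we may add an isolated analog neuron.~\qed
\end{proof}

\section{Exceptional Weights}
\label{exc}

Example~\ref{ex:rot} has $w=1$. We now show that exceptions also occur in the two ranges covered by Theorem~\ref{main}(i), for a very simple nondeterministic CFL.

Let $\mathbf{f}=f_1f_2\ldots=01001\ldots$ be the Fibonacci word, the fixed point of the morphism $\varphi(0)=01$, $\varphi(1)=0$. It satisfies
\[
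f_n=\lfloor(n+1)\beta\rfloor-\lfloor n\beta\rfloor,\qquad\beta=(3-\sqrt5)/2\,,
\]
see~\cite[Chapter~2]{Lothaire}. Let $L_F$ be the set of binary words that are not prefixes of $\mathbf{f}$. Since $\beta$ is irrational, $\mathbf{f}$ is not eventually periodic, and so $L_F$ is not regular.

The language $L_F$ is context-free by an argument of Berstel~\cite{Berstel}, which we recall. A word $\bx$ is a prefix of $\mathbf{f}$ exactly when it is a prefix of $\varphi(\bx)$, as one sees by iterating $\varphi$. In $\varphi(\bx)$, the image of $x_i$ starts at position $i+z$, where $z$ is the number of zeros in $x_1\ldots x_{i-1}$. An automaton can count zeros, guess $i$, count down over the next $z$ letters, and look there for a mismatch with $\varphi(x_i)$. It uses one counter with one reversal, so $L_F$ is both a linear and a one-counter language.

\begin{theorem}
\label{thexc}
(a) For every $w\in(0,1)$, some 1ANN with real weights and self-loop weight $w$ accepts $L_F$ online.

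(b) In the drift family of some 1ANN with $w=2$, the set $\Theta(L_F)$ has Hausdorff dimension at least $1/4$.
\end{theorem}

\begin{proof}
It suffices to generate $f_n$ in the $n$th round~(\ref{round}). The control compares this bit with the $n$th letter and accepts from the first mismatch on.

(a) We use the classical description of contracted rotations, see e.g.~\cite{LN}. Put $\lambda=w^4$ and
\[
\psi(x)=(1-\lambda)\sum_{k\geq1}\lambda^{k-1}\big(\lfloor x-(k-1)\beta\rfloor-\lfloor x-k\beta\rfloor\big)\,.
\]
This function has period 1 and takes values in $\I$. The numbers $y_n=\psi(n\beta)$ satisfy $y_{n+1}=\lambda y_n+(1-\lambda)f_n$. For $0\leq x<1$, summation by parts gives
\[
\psi(x)=-(1-\lambda)^2\sum_{k\geq1}\lambda^{k-1}\lfloor x-k\beta\rfloor\,.
\]
The fractional parts of the numbers $k\beta$ are dense, so $\psi$ is strictly decreasing on $[0,1)$. We have $f_n=1$ exactly when the fractional part of $n\beta$ is at least $1-\beta$, that is, when $y_n\leq\psi(1-\beta)$. The network starts with $y_1$, obtains $f_n$ from this comparison, and executes the recurrence.

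(b) Start with $y=\sum_{k\geq1}f_k16^{-k}$. In each round, generate the bit $g=H(y-1/32)$ and execute $y\leftarrow16y-g$. In $\N_\theta$ the quantity $\tilde y=y+\theta$ doubles at each step, apart from the subtraction of $g$. So a round executes $\tilde y\leftarrow16\tilde y-g$, provided that the neuron does not saturate. Consider the parameters
\begin{equation}
\label{cantor}
\theta=\frac14\sum_{k\geq1}c_k16^{-k},\qquad c_k\in\{0,1\},\quad c_1=c_2=c_3=0\,.
\end{equation}
We show by induction that the $n$th round starts with
\[
\tilde y=\sum_{k\geq0}\big(f_{n+k}+c_{n+k}/4\big)16^{-k-1}.
\]
This holds for $n=1$. Since $\mathbf{f}$ has no factor $000$, this value satisfies $0\leq\theta<16^{-3}\leq\tilde y\leq1/12$. Hence $2^i\tilde y-\theta\in(0,1)$ for $0\leq i\leq3$. If $f_n=1$, then $y\geq1/16-\theta>1/32$. If $f_n=0$, then $y\leq1/12-1/16<1/32$. So $g=f_n$, and $16\tilde y-g$ is the value claimed for round $n+1$. It obeys the same bounds, so the last step does not saturate either. The parameters~(\ref{cantor}) form a self-similar Cantor set of dimension $\log2/\log16=1/4$.~\qed
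\end{proof}

Thus the exceptional set of Theorem~\ref{thcontr} can be nonempty for a CFL, and measure zero cannot be replaced by dimension zero in Theorem~\ref{thexp}.

\section{Conclusion}
\label{concl}

For almost all real weights, the separation of~\cite{Sima22} extends from DCFLs to every countable class of languages, and from online to offline computation. In particular, a 1ANN whose weights are drawn from a distribution with a density almost surely accepts no non-regular language of the Chomsky hierarchy. For all real weights, the conjectured extension to CFLs is false, even for contractive networks.

The main open problem is the conjecture for rational weights. Our positive results allow a null set of exceptions, and our counterexamples rely on irrational parameters. We also do not know whether Theorem~\ref{main}(i) holds for $|w|=1$, or whether the set in Theorem~\ref{thcontr} is always countable when $\alpha=1$. Finally, it remains to decide whether two analog neurons can accept a non-regular language on a set of weights of positive measure. By Theorem~\ref{main}, contractive weights cannot supply such a set.

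\end{document}
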